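\documentclass{amsart}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Controller-stopper games with controlled stable jumps]{On the optimal order of smooth fit in zero-sum controller-stopper games with controlled stable jumps}
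\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the zero-sum controller-stopper game with state $x+\int\nu\,dZ$, where $Z$ is a rotationally invariant stable process of index $2s\in\,]0,2[$ and the control $\nu$ takes values in a compact set of invertible matrices. The stopping reward is of class $C^3_b$, the running reward is bounded and Lipschitz, and the horizon is finite, or infinite with discounting. We prove that the upper value exceeds the stopping reward by at most a constant times the distance to the stopping set raised to the power $1+s$. This exponent is optimal, and wherever it is attained all blow-ups are half-space solutions. In the perpetual game the value is $C^{1,\alpha}$, and the stopping boundary is a $C^{1,\alpha}$ hypersurface near such points. Earlier results of this kind concern optimal stopping and the cooperative game, and rely on semiconvexity. We replace it with a monotonicity formula for sub-solutions, derived from a sharp Gaussian inequality of Nash type.
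\end{abstract}

\maketitle

\section{Introduction}

The continuous time zero-sum game between a controller and a stopper was solved for linear diffusions in \cite{KS}. Drift control in several dimensions was treated in \cite{KZ} and volatility control in \cite{BH,NZ}; see \cite{Per} for recent work. Bayraktar and Li \cite{BL} allowed the controller to act on jumps of finite activity. Under a comparison principle, they identified the values of the zero-sum and the cooperative game as the viscosity solutions of two nonlocal obstacle problems. Such a characterization leaves open how the value separates from the reward and what the stopping set looks like.

When the state is driven by a stable process of index $2s$, much is known about these questions if the stopper has no opponent. For the fractional Laplacian, \cite{Sil,CSS} showed that the value is $C^{1+s}$, that this is optimal, and that the stopping boundary is $C^{1,\alpha}$ near its regular points. Spatial $C^{1+s}$ regularity on a finite horizon is due to \cite{CF}. Caffarelli, Ros-Oton and Serra \cite{CRS} treated general stable generators and also their suprema, which is the case of the cooperative game. Uniform optimal estimates for general linear stable generators were then obtained in \cite{FRS}. All of these works use that the value is \emph{semiconvex}, which holds because it is a supremum of functions with a common $C^2$ bound. The value of the zero-sum game is an infimum of such suprema, its Bellman operator is concave, and this starting point is lost. To our knowledge, neither the optimal order of smooth fit nor the regularity of the stopping boundary was known for it.

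We settle both questions for the dynamics $dX=\nu\,dZ$, where $Z$ is rotationally invariant and $\nu$ ranges over a compact set of invertible matrices. Let $V_T$ be the upper value with horizon $T\le\infty$ and $g$ the stopping reward. Under Assumption \ref{ass}, for every dimension and every $s\in\,]0,1[$, we prove
\begin{equation}\label{eq:main}
0\le V_T(x)-g(x)\le C\dist\big(x,\{V_T=g\}\big)^{1+s}.
\end{equation}
At each stopping point, either $V_T-g$ vanishes faster than this, or all its blow-ups have the form $c(x\cdot e)_+^{1+s}$ with $c>0$. When $T=\infty$, the stopping boundary is a $C^{1,\alpha}$ hypersurface near points of the second kind. We do not study the regularity of the stopping boundary for $T<\infty$. Nor do we claim $C^{1+s}$ regularity inside the continuation region, which is a question about Bellman equations without an obstacle.

Our proof retains very little of the game. Fix a stopping point and freeze the control that is best at that point. For the resulting linear operator, the value is a sub-solution in the continuation region and a super-solution \emph{at that one point}. We call such functions pinned sub-solutions, and we show that they already obey the optimal bound. The frequency formula of \cite{CSS} is not available for them, since it needs an equation. Instead, we prove that a weighted geometric mean of two Gaussian averages of the extension of \cite{CS07} is almost monotone in the scale. This reduces to a sharp functional inequality, whose proof takes up most of the paper.

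Several ingredients are borrowed. Monotone products go back to \cite{ACF}, and Gaussian averages were used for the Signorini problem in \cite{DGPT}. As in the sharp Nash inequality of \cite{CL}, our variational problem is simplified by symmetrization and its extremal has a free boundary. The proof of Lemma \ref{lem:rigid} adapts the decomposition used for epiperimetric inequalities in \cite{CSV}. The passage from blow-ups to a $C^{1,\alpha}$ boundary follows \cite{CRS,FRS} and uses the boundary Harnack principle of \cite{RS}.

Section \ref{sec:setup} defines the game and the auxiliary objects. The Gaussian inequality is proved in Section \ref{sec:gauss} and applied to pinned sub-solutions in Section \ref{sec:pinned}. Section \ref{sec:game} returns to the game and contains the main results, Theorems \ref{thm:main} and \ref{thm:perp}. Appendix A verifies some elementary inequalities and Appendix B proves an identity at the tip of a slit.

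\medskip
\noindent\textbf{Notation.} We fix $d\ge1$ and $s\in\,]0,1[$, and set
\[
\beta:=1+s,\qquad A:=1-s.
\]
We write $B_r$ for the open ball of radius $r$ around the origin, $t_+=\max(t,0)$, and $F_r(\cdot)=F(r\,\cdot)$. The positive constants $c$ and $C$ may change from line to line. Viscosity inequalities are understood as in \cite{CS09}.

\section{Setting up the Game and the Auxiliary Problem}\label{sec:setup}

Let $Z$ be the L\'evy process in $\R^d$ with generator
\[
\Lc\psi(x):=-(-\Delta)^s\psi(x)=C_0\,\mathrm{p.v.}\!\int\frac{\psi(x+\xi)-\psi(x)}{|\xi|^{d+2s}}\,d\xi ,
\]
endowed with its augmented natural filtration. The data of the game are a control set $U$, a stopping reward $g$, a running reward $\ell$, a discount rate $\rho\geq0$ and a horizon $T\in\,]0,\infty]$.

\begin{assumption}\label{ass}
The data satisfy the following:
\begin{enumerate}
\item $U$ is a compact set of invertible $d\times d$ matrices.
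\item $g\in C^3_b(\R^d)$. The function $\ell:\R^d\times U\to\R$ is bounded, continuous, and Lipschitz in $x$ uniformly over $U$.
\item If $T=\infty$, then $\rho>0$.
\end{enumerate}
\end{assumption}

Let $\mathcal U$ be the set of predictable $U$-valued processes and $\mathcal T_T$ the set of stopping times with values in $[0,T]$. With $X_t=x+\int_0^t\nu_r\,dZ_r$, the upper value is defined, as in \cite[Section 4]{BL}, by
\begin{equation}\label{eq:value}
V_T(x):=\inf_{\nu\in\mathcal U}\ \sup_{\tau\in\mathcal T_T}\E\Big[\int_0^\tau e^{-\rho t}\ell(X_t,\nu_t)\,dt+e^{-\rho\tau}g(X_\tau)\Big].
\end{equation}
The stopping set is $\Sc_T:=\{V_T=g\}$. Under a constant control $\sigma$, the generator of $X$ is $L_\sigma\psi(x):=\Lc[\psi(x+\sigma\,\cdot)](0)$. Its kernel $C_0|\det\sigma|^{-1}|\sigma^{-1}\xi|^{-d-2s}$ is even, smooth off the origin, and comparable to $|\xi|^{-d-2s}$ uniformly over $U$.

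\begin{definition}[Pinned sub-solutions]\label{def:pinned}
A Lipschitz function $u:\R^d\to[0,K]$ with $u(0)=0$ is a \emph{pinned sub-solution with constant $K$} if there is $k\in[0,K]$ such that
\begin{enumerate}
\item $\Lc u(0)=C_0\int u(\xi)|\xi|^{-d-2s}d\xi\le k$;
\item $\Lc u(x)\ge k-K|x|$ in $\{u>0\}$, in the viscosity sense.
\end{enumerate}
\end{definition}

\subsection{\bf The Gaussian half-space}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. On $\R^d\times\,]0,\infty[$ consider the measure
\[
\omega(dx,dy):=\gamma(dx)\,y^{1-2s}e^{-y^2/2}dy,
\]
and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\omega)$. On $\Hc:=\{v:v,\nabla v\in L^2(\omega)\}$ define
\[
\Ec(v,w):=\int\nabla v\cdot\nabla w\,d\omega,\qquad Q_\lambda(v,w):=\Ec(v,w)-\lambda\ip vw,
\]
and write $\Ec(v)$, $Q_\lambda(v)$ for the quadratic forms. Elements of $\Hc$ have a trace $v(\cdot,0)\in L^2(\gamma)$, and $\Hc$ embeds compactly in $L^2(\omega)$.

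Hermite and Laguerre expansions diagonalize $\Ec$. On $\Hc$, the eigenfunctions $1$ and $x_i$ have eigenvalues $0$ and $1$, and all other eigenvalues are at least $2$. On the subspace of functions with zero trace, the first eigenfunction is $\vp:=y^{2s}/\|y^{2s}\|$, with eigenvalue $2s$, and all other eigenvalues are at least $1+2s$. An integration by parts gives
\begin{equation}\label{eq:M}
\Ec(v,\vp)=2s\ip v\vp-M(v),\qquad\text{where}\quad M(v):=\frac{2s}{\|y^{2s}\|}\int v(x,0)\,\gamma(dx).
\end{equation}

For $(x,y)\in\R\times[0,\infty[$ and $\varrho=\sqrt{x^2+y^2}$, let
\[
h(x,y):=(\varrho+x)^s(x-s\varrho).
\]
This is the half-space solution of \cite{CSS}. Its trace is $2^sA\,x_+^{\beta}$. For a unit vector $e\in\R^d$ we put $h^e(x,y):=h(x\cdot e,y)$. Our formulas involve the following constants, which depend only on $s$:
\begin{equation}\label{eq:const}
D:=\frac{\ip h\vp^2}{\|h\|^2},\qquad \kappa:=\frac{1-D}{D},\qquad b:=\frac\kappa A,\qquad \beta_*:=\beta+\frac A\kappa .
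\end{equation}

\section{Analysis of the Gaussian Energy}\label{sec:gauss}

The goal of this section is the following inequality.

\begin{theorem}\label{thm:nash}
If $f\in\Hc$ has a nonnegative trace and $\ip f\vp=0$, then
\begin{equation}\label{eq:nash}
\Ec(f)+2\kappa^{-1/2}M(f)\,\|f\|\ge\beta_*\|f\|^2 .
\end{equation}
\end{theorem}

Equality holds for $f=h^e-\ip{h^e}{\vp}\vp$, as one checks from \eqref{eq:M} and \eqref{eq:hphi} below.

\subsection{Slit Domains}
In this subsection $d=1$. For $q\in\R$, let $\Hc_q$ consist of the elements of $\Hc$ whose trace vanishes on $]-\infty,q[$. Let $\Ac_q$ be the self-adjoint operator associated with $\Ec$ on $\Hc_q$, with eigenvalues $\Lambda_1(q)<\Lambda_2(q)\le\cdots$. If $\lambda$ is not an eigenvalue, set
\begin{equation}\label{eq:G}
z:=\lambda-2s,\qquad F:=(\Ac_q-\lambda)^{-1}\vp,\qquad G(q,\lambda):=\ip F\vp,\qquad \Sigma(q,\lambda):=-\frac{G}{1+zG},
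\end{equation}
the last whenever $1+zG\neq0$.

For $q=0$ the variables separate in polar coordinates. The angular eigenfunctions are
\begin{equation}\label{eq:Theta}
\Theta_j(\theta)=c_j(1+\cos\theta)^sP_j^{(-s,s)}(\cos\theta),\qquad j\ge0,
\end{equation}
where the $P_j^{(-s,s)}$ are Jacobi polynomials. They form an orthonormal basis of $L^2(\sin^{1-2s}\theta\,d\theta)$ and have angular eigenvalues $j(j+1)+s(1-s)$. The eigenvalues of $\Ac_0$ are therefore $s+j+2i$ with $i,j\ge0$. The first two, $s$ and $\beta$, are simple, with eigenfunctions $(\varrho+x)^s$ and $h$. All others are at least $\beta+1$. Since $\vp\in\Hc_0$, \eqref{eq:M} gives
\begin{equation}\label{eq:hphi}
\ip h\vp=-M(h)/A<0 .
\end{equation}

\begin{lemma}\label{lem:zero}
We have $0<D<s$ and $\beta<\beta_*<1+2s$. Moreover,
\[
G(0,\beta-t)\le \frac Dt-A\quad\text{for }0<t<1,\qquad G(0,\beta+t)\le-\frac Dt\quad\text{for }0<t<\frac A\kappa .
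\]
\end{lemma}

\begin{proof}
The spectral measure of $\vp$ for $\Ac_0$ has some mass $D_0$ at $s$, mass $D>0$ at $\beta$, and mass $P=1-D-D_0$ on $[\beta+1,\infty[$. Here $P>0$, because no nonzero combination of $(\varrho+x)^s$ and $h$ has zero trace. From $Q_\beta(\vp)=-A$ we get $D_0-P\ge A$. Hence $1-D=D_0+P>A$, which gives $D<s$ and $A/\kappa=AD/(1-D)<s$. Next,
\[
G(0,\beta-t)\le \frac Dt-D_0+P,\qquad G(0,\beta+t)\le-\frac Dt-\frac{D_0}{1+t}+\frac P{1-t}.
\]
The first claimed bound follows. So does the second, since $t<A/\kappa\le(D_0-P)/(D_0+P)$.
\end{proof}

\begin{lemma}\label{lem:schur}
Suppose that $\left(\begin{smallmatrix}-z&1\\1&G\end{smallmatrix}\right)$ is invertible and has as many negative eigenvalues as $\Ac_q-\lambda$. Then $Q_\lambda(f)\ge\Sigma(q,\lambda)$ for all $f\in\Hc_q$ with $\ip f\vp=0$ and $M(f)=1$. Equality holds for $f_*:=(G\vp-F)/(1+zG)$.
\end{lemma}

\begin{proof}
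The matrix is the Gram matrix of $(\vp,F)$ for $Q_\lambda$. By the hypothesis, $Q_\lambda\ge0$ on the $Q_\lambda$-orthogonal complement of $\{\vp,F\}$ in $\Hc_q$. Now $Q_\lambda(f,\vp)=-1=Q_\lambda(f_*,\vp)$ and $Q_\lambda(f,F)=0=Q_\lambda(f_*,F)$. Thus $f-f_*$ lies in this complement, and $Q_\lambda(f)\ge Q_\lambda(f_*)=\Sigma$.
\end{proof}

The next lemma controls the effect of moving the tip of the slit.

\begin{lemma}\label{lem:move}
The function $\Lambda_1$ is analytic and non-decreasing. For $0<\delta<2s^2/\pi$ there is $q_\delta<0$ with $\Lambda_1(q_\delta)=s-\delta$, and the following hold for $q\in[q_\delta,0]$:
\begin{enumerate}[(i)]
\item $\Lambda_1'(q)^2\ge 2s^2/\pi-(s-\Lambda_1(q))>0$;
\item $\Lambda_2(q)>\Lambda_1(q)+1$ if $q<0$;
\item $-\partial_qG(q,\lambda)\le(\Lambda_1(q)+1-\lambda)^2\,\|F_x\|^2/\Lambda_1'(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity holds because $\Hc_q$ decreases in $q$. The unitary map $v\mapsto v(x+q,y)e^{-qx/2-q^2/4}$ carries $\Hc_q$ to $\Hc_0$ and $\Ac_q$ to $\Ac_0+qx/2+q^2/4$. This is an analytic family with compact resolvent, so its eigenvalues and eigenfunctions form analytic branches \cite[Chapter VII]{Kato}. Let $\Lambda(q)$ be a branch with normalized eigenfunction $v$. Differentiating and integrating by parts in $x$, we find
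\begin{equation}\label{eq:HF}
\Lambda'=\tfrac12\ip{xv}{v}=\ip v{v_x},\qquad -\partial_qG=\ip{x\vp}{F}+\tfrac12\ip{xF}{F}=\ip{\vp+F}{F_x}.
\end{equation}

Under the probability measure proportional to $(\varrho+x)^{2s}\omega$, the variables $\varrho$ and $\cos\theta$ are independent, with means $2\sqrt{2/\pi}$ and $s$. Hence $\Lambda_1'(0)=s\sqrt{2/\pi}$. The function $\Lambda_1-q^2/4$ is an infimum of affine functions, so $\Lambda_1''\le1/2$ and $((\Lambda_1')^2)'\le\Lambda_1'$. Integrating over $[q,0]$ gives (i) and the existence of $q_\delta$.

By Lemma \ref{lem:tip}, the bilinear form
\[
\Bc(v,w):=\ip{\Ac_qw+w}{v_x}-\ip{\Ac_qv}{xw-w_x}
\]
on the domain of $\Ac_q$ satisfies $\Bc(v,v)\Bc(w,w)=\Bc(v,w)^2$. If $(\Ac_q-\lambda)v$ is a multiple of $\vp$, then $\Bc(v,w)=\ip{(\Ac_q+1-\lambda)w}{v_x}$. In particular, the two quantities in \eqref{eq:HF} equal $\Bc(v,v)$ and $\Bc(F,F)$. Taking for $w$ the normalized ground state $v_1$, we obtain
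\[
\Lambda'\Lambda_1'=(\Lambda_1+1-\Lambda)^2\ip{v_1}{v_x}^2,\qquad -\partial_qG\;\Lambda_1'=(\Lambda_1+1-\lambda)^2\ip{v_1}{F_x}^2 .
\]
The second identity gives (iii). The first shows that $(\Lambda-\Lambda_1)'<0$ at every point of $[q_\delta,0]$ where $\Lambda-\Lambda_1=1$. Every branch other than $\Lambda_1$ has $\Lambda(0)-\Lambda_1(0)\ge1$, so (ii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nash}}\hfil

\noindent\textbf{Step 1 (Reductions).} For each $y$, replace $f(\cdot,y)$ by the non-decreasing function of $x_1$ with the same law under $\gamma$. This preserves $\|f\|$, $\ip f\vp$, $M(f)$ and the sign of the trace. It does not increase $\|\nabla_xf\|$, by Ehrhard's Gaussian P\'olya--Szeg\H{o} inequality \cite{Ehr}. It does not increase $\|f_y\|$ either, because rearrangement is a contraction in $L^2(\gamma)$. So we may take $d=1$. Define
\[
S(\mu):=\inf\{Q_\mu(f):\ f\in\Hc,\ f(\cdot,0)\ge0,\ \ip f\vp=0,\ M(f)=1\}.
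\]
This function is concave and non-increasing. We will show that
\begin{equation}\label{eq:S}
A\,S(\beta-\delta)\ge-\frac1{1+b\delta}\qquad\text{for all }\delta>-1/b,
\end{equation}
that is, $S(\mu)\ge-1/(\kappa(\beta_*-\mu))$ for $\mu<\beta_*$. If $M(f)=1$, the choice $\mu=\beta_*-1/(\sqrt\kappa\|f\|)$ then gives \eqref{eq:nash}. If $M(f)=0$, the trace vanishes and $\Ec(f)\ge(1+2s)\|f\|^2\geq\beta_*\|f\|^2$. The case $\delta=0$ of \eqref{eq:S} follows from the case $\delta<0$ by monotonicity.

\medskip
\noindent\textbf{Step 2 (The support of a minimizer).} Let $1<\mu<1+2s$. We claim that $S(\mu)$ is attained at some $f\in\Hc_p$, where $p\in\R$ satisfies
\begin{equation}\label{eq:p}
\Lambda_1(p)\ge\mu-1 .
\end{equation}
Minimizing sequences are bounded. Otherwise, after normalization, they would accumulate at a unit vector orthogonal to $\vp$ with zero trace and energy at most $\mu$, which is impossible. So a minimizer $f$ exists, and by Step 1 we may assume $f_x\ge0$. Its trace is positive exactly on an interval $]p,\infty[$ with $p\in[-\infty,\infty[$, up to a null set.

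We have $f_x\not\equiv0$. Indeed, let $v$ be the function $x$ truncated symmetrically at a high level, so that $Q_\mu(v)<0$. If $f$ did not depend on $x$, then $f+\eps v$ would be admissible for small $\eps>0$ and would have a smaller value of $Q_\mu$.

Let $v$ be smooth, with bounded support, and zero near the slit $\{x\le p,\ y=0\}$. The Euler--Lagrange equation reads $Q_\mu(f,v)=c_1\ip\vp v+c_2M(v)$. Taking difference quotients in $x$, we see that $f_x$ has locally finite energy away from the slit and that $Q_{\mu-1}(f_x,v)=0$. By the strong maximum principle, $f_x>0$ for $y>0$. Testing with $v^2/(f_x+\eps)$ and letting $\eps\downarrow0$ gives $\Ec(v)\ge(\mu-1)\|v\|^2$. If $p=-\infty$, this extends to $v=1$, which is absurd. Hence $p\in\R$, and \eqref{eq:p} follows by density.

\medskip
\noindent\textbf{Step 3 ($\delta<0$).} Let $\mu=\beta+t$ with $0<t<A/\kappa$. By Lemma \ref{lem:zero}, Step 2 applies. It gives $\Lambda_1(p)>s$, so $p>0$ and $f\in\Hc_0$. The operator $\Ac_0-\mu$ has two negative eigenvalues. We have $z=A+t$ and $G\le-D/t$, so
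\[
z+1/G\ge A-\kappa t>0 .
\]
The matrix in Lemma \ref{lem:schur} is thus negative definite, and $S(\mu)\ge-1/(z+1/G)\ge-1/(A-\kappa t)$. This is \eqref{eq:S} with $\delta=-t$.

\medskip
\noindent\textbf{Step 4 (Small $\delta>0$).} Let $0<\delta<2s^2/\pi$ and $\mu=\beta-\delta>1$. By \eqref{eq:p} and Lemma \ref{lem:move}, $p\ge q_\delta$, so $f\in\Hc_{q_\delta}$. We move the tip from $q_\delta$ to $0$ and compensate by raising the spectral parameter. Let $\lambda(q)$ solve
\[
\frac{\lambda'}{\lambda}=\frac{(\Lambda_1+1-\lambda)^2}{\Lambda_1'},\qquad\lambda(q_\delta)=\mu .
\]
Wherever $\Lambda_1+1-\lambda$ vanishes, its derivative is positive. So the solution exists on $[q_\delta,0]$, and $\mu\le\lambda<\Lambda_1+1$ for $q>q_\delta$. With Lemma \ref{lem:move}(ii), this shows that $\Lambda_1<\lambda<\Lambda_2$ along the whole path. Write $\lambda(0)=\beta-\delta'$, where $0<\delta'\le\delta$. Substituting $t=s-\Lambda_1(q)$ and using Lemma \ref{lem:move}(i), we get
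\[
\log\frac{\beta-\delta'}{\beta-\delta}\le\int_0^\delta\frac{(\delta-t)^2}{2s^2/\pi-t}\,dt\le\frac{\pi\delta}{2s^2}\int_0^\delta(\delta-t)\,dt ,
\]
and therefore
\begin{equation}\label{eq:shift}
0\le\delta-\delta'\le(\beta-\delta')\frac{\pi\delta^3}{4s^2}.
\end{equation}

At points of the path where $1+zG>0$, Lemma \ref{lem:schur} applies. There, \eqref{eq:G}, the identity $\partial_\lambda G=\|F\|^2$ and Lemma \ref{lem:move}(iii) give
\[
\partial_\lambda\Sigma=-\|f_*\|^2,\qquad \Sigma-\lambda\partial_\lambda\Sigma=\Ec(f_*),\qquad \partial_q\Sigma=\frac{-\partial_qG}{(1+zG)^2}\le\frac{\lambda'}\lambda\|\partial_xf_*\|^2 .
\]
Consequently,
\begin{equation}\label{eq:char}
\frac{d}{dq}\,\frac{\Sigma(q,\lambda(q))}{\lambda(q)}=\frac1\lambda\Big(\partial_q\Sigma-\frac{\lambda'}\lambda\Ec(f_*)\Big)\le0 .
\end{equation}

We check that $1+zG>0$ on the whole path. This is trivial where $z=0$. Where $z>0$, we have $Q_\lambda(\vp)<0$, so $Q_\lambda$ is positive definite on the $Q_\lambda$-orthogonal complement of $\vp$. By \eqref{eq:M}, $\vp$ is not an eigenfunction of $\Ac_q$, so $F$ is not a multiple of $\vp$. Hence the Gram determinant $-(1+zG)$ is negative. If $z<0$ at $q=0$, Lemma \ref{lem:zero} gives $G<1/\delta'<1/|z|$ there. Finally, suppose that $1+zG$ has a largest zero $q^*<0$. Then $G>0$ at $q^*$, so $\Sigma\to-\infty$ as $q\downarrow q^*$. This contradicts \eqref{eq:char}.

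Put
\[
Y(t):=1+bt+t^2/D^2 .
\]
We claim that $A\,\Sigma(0,\beta-\delta')\ge-1/Y(\delta')$. This is clear if $G(0,\beta-\delta')\le0$. Otherwise Lemma \ref{lem:zero} yields $D>A\delta'$ and
\[
-\frac1\Sigma=z+\frac1G\ge A-\delta'+\frac{\delta'}{D-A\delta'}\ge A\,Y(\delta').
\]
Combining the claim with \eqref{eq:char}, and with Lemma \ref{lem:schur} at $q_\delta$, we arrive at
\begin{equation}\label{eq:small}
A\,S(\beta-\delta)\ge-\frac{\beta-\delta}{(\beta-\delta')\,Y(\delta')} .
\end{equation}
Compared with \eqref{eq:S}, we have gained a term of second order in $Y$ and lost a term of third order in \eqref{eq:shift}. Lemma \ref{lem:num}(i) confirms that \eqref{eq:S} follows for $0<\delta\le\delta_1$, where $\delta_1$ is defined in \eqref{eq:d1}.

\medskip
\noindent\textbf{Step 5 (The remaining $\delta$).} Let $N:=(3-5s)/(8s)$. By Lemma \ref{lem:one}, $A\,S(1)\ge N$. By \eqref{eq:small} and Lemma \ref{lem:num}(ii), there is $Y_*\ge1$ such that
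\[
A\,S(\beta-\delta_1)\ge-1/Y_*\qquad\text{and}\qquad NY_*^2+2Y_*\ge1+bs .
\]
Define $\delta_2$ by $1+b\delta_2=Y_*$. Step 4 and the monotonicity of $S$ give \eqref{eq:S} for $\delta\le\delta_2$. If $\delta_2<s$, consider the affine function $(1+b\delta-2Y_*)/Y_*^2$. It lies below $A\,S(\beta-\delta)$ at $\delta=\delta_2$ and at $\delta=s$, hence on $[\delta_2,s]$ by concavity. It also lies above $-1/(1+b\delta)$. This proves \eqref{eq:S} for $\delta\le s$.

For $\mu=\beta-\delta\in[0,1]$ we have $Q_\mu\ge\mu Q_1$, so $A\,S(\mu)\ge\mu N$. This suffices if $N\ge0$. If $N<0$ it suffices as well, because $\mu(\beta-\mu)\le1$ and Lemma \ref{lem:num}(iii) give $\mu|N|(1+b\delta)\le|N|(1+b)\le1$. For $\mu<0$ we have $S(\mu)\ge0$. \qed

\subsection{Rigidity}
We return to general $d$. The following lemma will identify the blow-ups.

\begin{lemma}\label{lem:rigid}
Let $w\in\Hc$ have a nonnegative trace. If $Q_\beta(w)\le0$ and $Q_\beta(w,\vp)=0$, then $w=c\,h^e$ for some $c\ge0$ and some unit vector $e$.
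\end{lemma}

\begin{proof}
Since $h_x=(1-s^2)(\varrho+x)^s$, we have $\ip hx=\ip{h_x}{1}>0$. So we can choose $c\ge0$, $e$ and then $t\in\R$ such that $v:=w-ch^e-t\vp$ is orthogonal to $x_1,\dots,x_d$ and to $1$. Then $Q_\beta(v)\ge(2-\beta)\|v\|^2=A\|v\|^2$. For $x<0$ we have $h\sim-\beta2^{-s}|x|^{1-s}y^{2s}$ as $y\downarrow0$, so an integration by parts gives
\[
Q_\beta(h^e,v)=C\int_{\{x\cdot e<0\}}w(x,0)\,|x\cdot e|^{1-s}\gamma(dx)\ge0 .
\]
As $Q_\beta(h^e)=0$, it follows that
\[
-At^2\ge Q_\beta(w-t\vp)=Q_\beta(v)+2c\,Q_\beta(h^e,v)\ge A\|v\|^2 .
\]
Hence $t=0$ and $v=0$.
\end{proof}

\section{Analysis of Pinned Sub-solutions}\label{sec:pinned}

Let $u\not\equiv0$ be a pinned sub-solution with constant $K$. Constants in this section depend only on $d$, $s$ and $K$. Define
\begin{equation}\label{eq:W}
W(x,y):=C_1y^{2s}\Big(C_0\int\frac{u(\xi)\,d\xi}{(|x-\xi|^2+y^2)^{(d+2s)/2}}-k\Big),
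\end{equation}
where $C_1$ normalizes the Poisson kernel, so that $W(\cdot,0)=u$. By \cite{CS07},
\begin{equation}\label{eq:ext}
\operatorname{div}(y^{1-2s}\nabla W)=0\quad\text{for }y>0,\qquad \lim_{y\downarrow0}y^{1-2s}W_y=2sC_1(\Lc u-k).
\end{equation}
Since $u$ is bounded and Lipschitz, $W_r\in\Hc$ for $r>0$. We split $W_r$ along $\vp$ and its orthogonal complement:
\[
a(r):=-\ip{W_r}{\vp},\qquad f^r:=W_r+a(r)\vp,\qquad R(r):=\|f^r\|,\qquad M(r):=M(W_r)>0 .
\]
We also write $\bar u(r):=r^{-d}\int_{B_r}u$.

\subsection{The Monotonicity Formula}

\begin{lemma}\label{lem:ode}
For $r>0$ we have $a(r)>0$, $\min(a(r),R(r))\ge c\,\bar u(r)$, and
\begin{gather}
a(r)=r^{2s}\Big(a_0+\int_0^rM(t)\,t^{-1-2s}dt\Big),\qquad a_0:=C_1\|y^{2s}\|\,(k-\Lc u(0))\ge0,\label{eq:a}\\
\frac r2\frac d{dr}\|W_r\|^2\ge\Ec(W_r)-Cr^{1+2s}R(r).\label{eq:H}
\end{gather}
\end{lemma}

\begin{proof}
We test \eqref{eq:ext}, rescaled by $r$, against a function $v$ times the Gaussian density. This gives
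\begin{equation}\label{eq:test}
\ip{r\partial_rW_r}{v}=\Ec(W_r,v)+2sC_1r^{2s}\int(\Lc u-k)(rx)\,v(x,0)\,\gamma(dx),
\end{equation}
where the last integral is a duality pairing. With $v=\vp$ and \eqref{eq:M}, we get $ra'=2sa+M$.

The average of $(|x-\xi|^2+y^2)^{-(d+2s)/2}$ under the probability measure $\vp^2\omega$ is bounded in $\xi$, and is asymptotic to $|\xi|^{-d-2s}$ at infinity. So $r^{-2s}a(r)\to a_0$ as $r\downarrow0$, by dominated convergence. This proves \eqref{eq:a}. Restricting the integral in \eqref{eq:a} to $[r/2,r]$ gives $a\ge c\bar u$.

In the difference $y^{-2s}f^r(x,y)-(2y)^{-2s}f^r(x,2y)$, all multiples of $y^{2s}$ cancel. For $|x|\le1$ and $1\le y\le2$, formula \eqref{eq:W} bounds this difference from below by $c\int u_r(\xi)(1+|\xi|)^{-d-2s-2}d\xi$. Therefore
\begin{equation}\label{eq:R}
R(r)\ge c\int u_r(\xi)(1+|\xi|)^{-d-2s-2}d\xi\ge c\,\bar u(r).
\end{equation}

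Since $\Lc$ is linear and translation invariant, Definition \ref{def:pinned}(2) also holds in the sense of distributions (see \cite[Chapter 3]{FR}). We may test it with $(u-\eps)_+$ times a cut-off Gaussian, and pass to the limit in $H^s_{\rm loc}$. So for $v=W_r$, the last term of \eqref{eq:test} is at least $-Cr^{1+2s}\int|x|u_r\,d\gamma$. Together with \eqref{eq:R}, this gives \eqref{eq:H}.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $\tilde R(r):=(R(r)^2+r^{2\beta_*})^{1/2}$ and
\[
J(r):=r^{-\beta}\,\tilde R(r)^{1-D}a(r)^D .
\]
Then
\begin{equation}\label{eq:mono}
\frac{rJ'}{J}\ge(1-D)\frac Ma\Big(\frac a{\tilde R}-\frac1{\sqrt\kappa}\Big)^2-Cr^{1+2s-\beta_*}.
\end{equation}
In particular, $J\le C$ on $]0,1]$ and the limit $J(0+)$ exists.
\end{theorem}

\begin{proof}
We have $\|W_r\|^2=R^2+a^2$ and, by \eqref{eq:M}, $\Ec(W_r)=\Ec(f^r)+2aM+2sa^2$. Subtracting $raa'=2sa^2+aM$ from \eqref{eq:H} and applying Theorem \ref{thm:nash} to $f^r$, we obtain
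\[
rRR'\ge\Ec(f^r)+aM-Cr^{1+2s}R\ge\beta_*R^2-2\kappa^{-1/2}MR+aM-Cr^{1+2s}R .
\]
Since $\tilde R\ge\max(R,r^{\beta_*})$, it follows that
\[
\frac{r\tilde R'}{\tilde R}\ge\beta_*-\frac{2M}{\sqrt\kappa\,\tilde R}+\frac{aM}{\tilde R^2}-Cr^{1+2s-\beta_*},\qquad\text{while}\qquad\frac{ra'}a=2s+\frac Ma .
\]
We add these relations with weights $1-D$ and $D$. By \eqref{eq:const}, $(1-D)\beta_*+2sD=\beta$ and $D=(1-D)/\kappa$, so the sum is \eqref{eq:mono}. The last assertions follow from $\beta_*<1+2s$ and $J(1)\le C$.
\end{proof}

\subsection{Growth and Blow-ups}

\begin{theorem}\label{thm:pinned}
Every pinned sub-solution with constant $K$ satisfies $u(x)\le C|x|^{1+s}$, with $C=C(d,s,K)$. Moreover, one of the following holds:
\begin{enumerate}[(a)]
\item $u(x)=o(|x|^{1+s})$ as $x\to0$.
\item There is $c_*>0$ such that every sequence $r_j\downarrow0$ has a subsequence along which $r_j^{-1-s}u(r_jx)\to c_*(x\cdot e)_+^{1+s}$ in $L^2_{\rm loc}$, for some unit vector $e$.
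\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Growth).} By Lemma \ref{lem:ode} and Theorem \ref{thm:mono},
\begin{equation}\label{eq:avg}
\bar u(r)\le CJ(r)r^\beta\le Cr^\beta\qquad\text{for }r\le1 .
\end{equation}
Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_{3r}$ and supported in $B_{4r}$. Put $w=\chi u$ and
\[
I(r):=r+r\int_{|\xi|>r}u(\xi)|\xi|^{-d-2s-1}d\xi .
\]
In $B_{2r}$ we have $\Lc(u-w)\le\Lc(u-w)(0)+CI(r)\le k+CI(r)$. The constant $k$ cancels against Definition \ref{def:pinned}(2), so $\Lc w\ge-CI(r)$ in $B_{2r}\cap\{w>0\}$. Since $w\ge0$, this holds in all of $B_{2r}$ in the viscosity sense. The local maximum principle for sub-solutions \cite[Theorem 5.1]{CS11} gives
\begin{equation}\label{eq:sup}
\sup_{B_r}u\le C\big(\bar u(4r)+r^{2s}I(r)\big).
\end{equation}
Summing \eqref{eq:avg} over dyadic annuli, we get $I(r)\le Cr^{1-s}$, and the growth bound follows. In the same way, \eqref{eq:sup} shows that (a) holds whenever $\bar u(r)=o(r^\beta)$.

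This is the case if $J(0+)=0$. It is also the case if $a_0>0$, for then $a\ge a_0r^{2s}$ and $J\le C$ force $R\le C'r^{\beta_*}$ with some constant $C'$. From now on we assume $J(0+)>0$ and $a_0=0$.

\medskip
\noindent\textbf{Step 2 (Compactness).} Substitute $k=\Lc u(0)$ in \eqref{eq:W} and split the integral at $|\xi|=2|(x,y)|$. Step 1 then gives $|W|\le C|(x,y)|^\beta$. Let $W^j:=r_j^{-\beta}W(r_j\cdot)$. By \eqref{eq:H}, for $0<t_1<t_2$,
\begin{equation}\label{eq:en}
\int_{t_1}^{t_2}\Ec(W^j_t)\frac{dt}t\le\frac12\|W^j_{t_2}\|^2-\frac12\|W^j_{t_1}\|^2+o(1).
\end{equation}
Hence $(W^j)$ is locally bounded in $H^1(y^{1-2s}dx\,dy)$ up to $y=0$. A subsequence converges weakly in this space to some $W^\infty$, and the functions and their traces converge strongly in $L^2_{\rm loc}$. Let $a_\infty$, $R_\infty$, $M_\infty$ be the quantities associated with $W^\infty$. The polynomial bound allows us to pass to the limit in $J$ and in \eqref{eq:a}:
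\[
R_\infty(t)^{1-D}a_\infty(t)^D=J(0+)\,t^\beta,\qquad a_\infty(t)=t^{2s}\int_0^tM_\infty(r)\,r^{-1-2s}dr .
\]

\medskip
\noindent\textbf{Step 3 (Identification).} These identities show that the trace of $W^\infty$ is not zero, so $M_\infty(t)>0$ for all $t$. Because $J(0+)>0$, the nonnegative term in \eqref{eq:mono} is integrable near $0$ against $dr/r$. Fatou's lemma then gives $R_\infty=\sqrt\kappa\,a_\infty$. Thus $a_\infty(t)$ and $\|W^\infty_t\|$ are multiples of $t^\beta$, with factors determined by $J(0+)$. In particular $M_\infty=Aa_\infty$, which by \eqref{eq:M} means $Q_\beta(W^\infty_t,\vp)=0$.

By lower semicontinuity, \eqref{eq:en} gives $\int_{t_1}^{t_2}Q_\beta(W_t^\infty)\,dt/t\le0$. So Lemma \ref{lem:rigid} applies to $W^\infty_t$ for some $t$. By homogeneity, $W^\infty$ is a positive multiple of some $h^e$, and the factor is determined by $J(0+)$. Taking traces, we obtain (b).
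\end{proof}

\section{Zero-sum Controller-Stopper Game}\label{sec:game}

We now show that the game produces a pinned sub-solution at each stopping point. The payoff in \eqref{eq:value} is bounded and Lipschitz in $x$, uniformly in $(\nu,\tau)$, so $V_T$ is bounded and Lipschitz. Set
\[
u:=V_T-g\ge0,\qquad k_\sigma:=L_\sigma g+\ell(\cdot,\sigma)-\rho V_T .
\]
The functions $k_\sigma$ are bounded and Lipschitz uniformly over $U$, and depend continuously on $\sigma$.

\begin{lemma}\label{lem:embed}
Under Assumption \ref{ass}, the following hold:
\begin{enumerate}[(i)]
\item For every $\sigma\in U$, $L_\sigma u+k_\sigma\ge0$ in $\{u>0\}$ in the viscosity sense.
\item For every $x_0\in\Sc_T$ there is $\sigma\in U$ with $L_\sigma u(x_0)+k_\sigma(x_0)\le0$.
\item If $T=\infty$, then $\min_{\sigma\in U}(L_\sigma u+k_\sigma)\le0$ in $\R^d$ in the viscosity sense.
\end{enumerate}
\end{lemma}

\begin{proof}
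By Dynkin's formula, the payoff equals $g(x)$ plus the expected discounted integral of a bounded function up to time $\tau$. Hence $0\le V_T-V_{T-t}\le Ct$ for $0<t<T$. We also have
\begin{equation}\label{eq:dpp}
V_T(x)=\inf_\nu\sup_\tau\E\Big[\int_0^{\tau\wedge t}e^{-\rho r}\ell(X_r,\nu_r)dr+e^{-\rho\tau}g(X_\tau)\mathbf 1_{\{\tau<t\}}+e^{-\rho t}V_{T-t}(X_t)\mathbf 1_{\{\tau\ge t\}}\Big].
\end{equation}
Indeed, by the same formula we may restrict $\tau$ to a finite grid containing $t$, with an error that is small uniformly in $(x,\nu)$. For fixed $\nu$ the stopping problem is then solved by backward induction. Since $Z$ has independent increments, its continuation value at time $t$ is the stopper's value from $X_t$ against the shifted control, with the past frozen. Up to the grid error, this is at least $V_{T-t}(X_t)$. It is at most $V_{T-t}(X_t)+\eps$ if, after time $t$, the controller uses a control that is nearly optimal on the cell containing $X_t$ in a fine countable partition of $\R^d$. Such controls exist by the uniform Lipschitz bound. This proves \eqref{eq:dpp}.

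(i) Let $u(x)>0$, and let $\psi\in C_b^2$ satisfy $\psi\ge V_T$ with equality at $x$. Put $\zeta:=L_\sigma\psi+\ell(\cdot,\sigma)-\rho\psi$ and suppose that $\zeta(x)<0$. Using the constant control $\sigma$ and $V_{T-t}\le\psi$ in \eqref{eq:dpp}, we get
\[
0\le\sup_\tau\Big(\E\int_0^{\tau\wedge t}e^{-\rho r}\zeta(X_r)\,dr-\E\big[e^{-\rho\tau}u(X_\tau)\mathbf 1_{\{\tau<t\}}\big]\Big).
\]
As $t\downarrow0$, the expression in parentheses is at most $\zeta(x)t/2+o(t)$ when $\P(\tau<t)\le1/2$, and at most $-u(x)/2+o(1)$ otherwise. Both bounds are uniform in $\tau$, so we have a contradiction.

(ii) and (iii). Let $\psi\in C^2_b$ satisfy $\psi(x)=V_T(x)$, and $\psi\le V_{T-t}$ for all small $t$. Take $\tau=t$ in \eqref{eq:dpp}, apply Dynkin's formula, divide by $t$ and let $t\downarrow0$. This gives
\[
\min_{\sigma\in U}\big(L_\sigma\psi(x)+\ell(x,\sigma)-\rho V_T(x)\big)\le0,
\]
which proves (iii). For (ii), we use it at $x_0$ with $\psi=g+\psi_j$, where $\psi_j\in C_c^\infty$, $0\le\psi_j\le(u-1/j)_+$ and $\psi_j\to u$ pointwise. We conclude by the compactness of $U$ and Fatou's lemma.
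\end{proof}

\begin{definition}[Regular points]
A point $x_0\in\Sc_T$ is \emph{regular} if $\limsup_{x\to x_0}|x-x_0|^{-1-s}(V_T-g)(x)>0$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there is a constant $C$ such that
\[
0\le V_T(x)-g(x)\le C|x-x_0|^{1+s}\qquad\text{for all }x\in\R^d,\ x_0\in\Sc_T .
\]
It depends only on $d$, $s$, $\rho$, $T$, the bounds on $g$ and $\ell$, and $\max_{\sigma\in U}(|\sigma|+|\sigma^{-1}|)$. If $x_0$ is regular, then every sequence $r_j\downarrow0$ has a subsequence along which
\[
r_j^{-1-s}(V_T-g)(x_0+r_jx)\to c\,(x\cdot e)_+^{1+s}\quad\text{in }L^2_{\rm loc},
\]
for some $c>0$ and some unit vector $e$.
\end{theorem}

\begin{proof}
Take $\sigma$ from Lemma \ref{lem:embed}(ii) and put $\tilde u(\xi):=u(x_0+\sigma\xi)$. Then $\Lc\tilde u(\xi)=L_\sigma u(x_0+\sigma\xi)$. By parts (i) and (ii) of that lemma, $\tilde u$ is a pinned sub-solution with $k=-k_\sigma(x_0)$, and its constant $K$ depends only on the listed quantities. Now apply Theorem \ref{thm:pinned}.
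\end{proof}

\begin{remark}
The exponent $1+s$ cannot be raised, even when $U$ consists of the identity alone. Let $V$ solve $\min\{-\Lc V,V-g\}=0$ and have a regular point, as in \cite{CSS}. Then $V=V_\infty$ for the running reward $\ell=\rho V$.
\end{remark}

\subsection{The Perpetual Game}
Write $\Mc w:=\sup_{\sigma\in U}L_\sigma w$. This operator is dominated by the Pucci operator of \cite{CS09}. We will use the following boundary Harnack principle \cite[Theorem 1.3]{RS}. Let $\mathcal O$ be a Lipschitz domain with $0\in\partial\mathcal O$. Let $w_1,w_2\ge0$ be continuous, vanish in $B_1\setminus\mathcal O$, and satisfy $\int w_i(1+|x|^{d+2s})^{-1}dx=1$ and
\[
\Mc(t_1w_1+t_2w_2)\ge-\eps_0(|t_1|+|t_2|)\quad\text{in }B_1\cap\mathcal O,\quad\text{for all }t_1,t_2\in\R .
\]
Here $\eps_0>0$ depends only on $d$, $s$, $U$ and the Lipschitz character of $\mathcal O$. Then $w_1/w_2$ is H\"older continuous in $\overline{\mathcal O}\cap B_{1/2}$.

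\begin{theorem}\label{thm:perp}
Suppose that Assumption \ref{ass} holds with $T=\infty$. There is $\alpha>0$ such that:
\begin{enumerate}[(i)]
\item $V_\infty\in C^{1,\alpha}(\R^d)$ and $|\nabla V_\infty-\nabla g|\le C\dist(\cdot,\Sc_\infty)^s$.
\item Near every regular point $x_0$, the continuation region $\R^d\setminus\Sc_\infty$ is the epigraph of a $C^{1,\alpha}$ function. If $e$ is its inner unit normal at $x_0$, then for some $c>0$,
\[
V_\infty(x)=g(x)+c\,\big((x-x_0)\cdot e\big)_+^{1+s}+o(|x-x_0|^{1+s}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (iii) of Lemma \ref{lem:embed}, with the uniform Lipschitz bound on $k_\sigma$, give
\begin{equation}\label{eq:diff}
\Mc\big(u(\cdot+\eta)-u\big)\ge-C|\eta|\quad\text{in }\{u(\cdot+\eta)>0\},\qquad\eta\in\R^d .
\end{equation}
This is the usual inequality for the difference of a viscosity sub-solution and a super-solution \cite[Section 5]{CS09}.

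\medskip
\noindent\textbf{Step 1 (The gradient).} Fix $x_0\in\Sc_\infty$ and $0<|\eta|\le r\le1$. Let $w:=u(\cdot+\eta)-u$ and $\psi(x):=(r^2+|x-x_0|^2)^{s/2}$. We claim that $w\le C|\eta|\psi$. We may assume that $w/\psi$ attains a positive maximum $m$ at a point $x_1$, so that $u(x_1+\eta)>0$. Let $\varrho:=\psi(x_1)^{1/s}\ge r$. If $\varrho\ge1$, the claim holds because $u$ is Lipschitz.

Let $\varrho<1$. Since $m\psi$ touches $w$ from above at $x_1$, \eqref{eq:diff} holds classically there. So $L_\sigma w(x_1)\ge-C|\eta|$ for some $\sigma$. Using a smooth even cut-off, split the kernel of $L_\sigma$ into a part supported in $B_{2\eps\varrho}$ and a part $\mathsf K$ that vanishes in $B_{\eps\varrho}$. By comparison with $m\psi$, the first part contributes at most $Cm\eps^{2-2s}\varrho^{-s}$. The second contributes
\[
\int u(x_1+\xi)\big(\mathsf K(\xi-\eta)-\mathsf K(\xi)\big)d\xi-m\varrho^s\int\mathsf K\le C_\eps|\eta|\varrho^{-s}-c\,m\,\eps^{-2s}\varrho^{-s},
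\]
because $u(x_1+\xi)\le C(\varrho+|\xi|)^{1+s}$ by Theorem \ref{thm:main}. Fixing $\eps$ small, we get $m\le C|\eta|$, as claimed.

It follows that $|\nabla u|\le C\dist(\cdot,\Sc_\infty)^s$ almost everywhere. Let $u(x)>0$ and $r=\min(1,\dist(x,\Sc_\infty))$. By \eqref{eq:diff}, small difference quotients of $u$ satisfy both Pucci inequalities in $B_{r/2}(x)$, and by the claim they are bounded by $C(r+|\cdot-x|)^s$. Since $s<2s$, their tails are integrable. The H\"older estimate of \cite{CS09} then gives $[\nabla u]_{C^\alpha(B_{r/4}(x))}\le Cr^{s-\alpha}$ for some $\alpha\in\,]0,s]$. The two bounds together prove (i).

\medskip
\noindent\textbf{Step 2 (Monotonicity near a regular point).} Let $x_0$ be regular and $u_j:=r_j^{-\beta}u(x_0+r_j\cdot)$. By Theorem \ref{thm:main} and Step 1, we can choose $r_j\downarrow0$ so that $u_j\to c(x\cdot e)_+^\beta$ in $C^1_{\rm loc}$, with $|\nabla u_j|\le C|x|^s$. By \eqref{eq:diff},
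\begin{equation}\label{eq:lin}
\Mc(\partial_\eta u_j)\ge-Cr_j^s|\eta|\quad\text{in }\{u_j>0\},\qquad\eta\in\R^d .
\end{equation}
Let $w_j=\partial_\eta u_j$, where $|\eta|=1$ and $\eta\cdot e\ge1/2$. Uniformly in such $\eta$, as $j\to\infty$,
\begin{equation}\label{eq:neg}
\eps_j:=\sup_{B_6}w_j^-+\int\frac{w_j^-\,dx}{1+|x|^{d+2s}}\to0,\qquad\liminf_j\int_{B_1}w_j^+>0 .
\end{equation}
We claim that $w_j\ge0$ in $B_4$ for large $j$. Let $0\le\chi\le1$ be smooth, zero in $B_4$ and equal to $1$ outside $B_5$. If the claim fails, then $w_j+\eps_j\chi$ has a negative minimum over $\overline{B_6}$, attained at some $x_j\in B_5$. There $w_j(x_j)<0$, so $u_j(x_j)>0$. For every $\sigma\in U$,
\[
L_\sigma w_j(x_j)\ge c\int_{B_1}w_j^+-C\eps_j .
\]
For large $j$, this contradicts \eqref{eq:lin} applied to $-\eta$.

\medskip
\noindent\textbf{Step 3 (The boundary).} By Step 2, $u_j$ is monotone in a fixed cone of directions. So in $B_2$ the set $\{u_j>0\}$ is a Lipschitz epigraph in the direction $e$, with constant at most $1$, and its boundary contains $0$. By \eqref{eq:lin} and \eqref{eq:neg}, the boundary Harnack principle applies, for large $j$, to multiples of $(\partial_\eta u_j)^+$ and $(\partial_eu_j)^+$. Hence $\nabla u_j/\partial_eu_j$ is H\"older continuous up to the boundary in $B_{1/2}$. Near the origin, the level sets $\{u_j=t\}$ are therefore graphs with a $C^{1,\alpha}$ bound independent of small $t>0$, after decreasing $\alpha$ if necessary. Letting $t\downarrow0$ proves the first assertion of (ii).

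In every blow-up at $x_0$, the direction must now be the inner normal. The amplitude is then fixed by the constant $c_*$ of Theorem \ref{thm:pinned}. So the blow-up is unique, and the expansion follows from the compactness of the rescalings in $C^1_{\rm loc}$.
\end{proof}

\begin{remark}
The game enters only through Lemma \ref{lem:embed}. Theorems \ref{thm:main} and \ref{thm:perp} thus hold for every bounded Lipschitz viscosity solution of $\min\{u,-\min_{\sigma\in U}(L_\sigma u+k_\sigma)\}=0$ in $\R^d$, provided that $k_\sigma$ is continuous in $\sigma$ and uniformly bounded and Lipschitz in $x$. The proof does use that each $L_\sigma$ becomes the fractional Laplacian after a linear change of variables, and it does not cover general stable kernels.
\end{remark}

\appendix

\section{Elementary Inequalities}

We prove the facts used in Steps 4 and 5 of the proof of Theorem \ref{thm:nash}. Recall that $N=(3-5s)/(8s)$ and $Y(t)=1+bt+t^2/D^2$. We write $\psi_1=(\log\Gamma)''$, which is decreasing and convex.

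\begin{lemma}\label{lem:one}
$A\,S(1)\ge N$.
\end{lemma}

\begin{proof}
Hermite modes of positive degree in $x$ contribute nonnegatively to $Q_1$ and do not affect $M(f)$ or $\ip f\vp$. So $S(1)\ge S_0(1)$, where $S_0(\mu)$ is the minimum of $Q_\mu$ over functions $f$ of $y$ alone with $\ip f\vp=0$ and $M(f)=1$. The second zero-trace eigenvalue for such functions is $2+2s$, so $S_0$ is analytic for $\mu<2+2s$.

For $\mu<2s$, \eqref{eq:M} shows that dropping the constraint $\ip f\vp=0$ lowers the minimum by $1/(2s-\mu)$. The minimizer is then proportional to Tricomi's function with parameters $(-\mu/2,1-s)$ at $y^2/2$, which equals
\[
\frac{\Gamma(s)}{\Gamma(s-\mu/2)}+\frac{\Gamma(-s)}{\Gamma(-\mu/2)}2^{-s}y^{2s}+O(y^2).
\]
For it, $Q_\mu(f)=-f(0)\lim_{y\downarrow0}y^{1-2s}f'(y)$. Since $\|y^{2s}\|^2=2^s\Gamma(1+s)$, we obtain
\[
S_0(\mu)=\frac1{2s-\mu}+\frac{\Gamma(1-s)\Gamma(s-\mu/2)}{2s\,\Gamma(-\mu/2)} .
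\]
By analytic continuation to $\mu=1$, and by continuity when $s=1/2$,
\[
A\,S_0(1)=\frac{2sA-\Pi(s)}{2s(2s-1)},\qquad\Pi(s):=\frac{\Gamma(2-s)\Gamma(s+1/2)}{\sqrt\pi}.
\]
The function $\Pi$ is log-convex and symmetric about $3/4$, with $\Pi(1/2)=\Pi(1)=1/2$. On $[0,1]$,
\[
\Pi''\ge\Pi\,(\log\Pi)''\ge2\,\Pi(3/4)\,\psi_1(5/4)\ge2\cdot0.46\cdot1.19>1 .
\]
Interpolation at $1/2$ and $1$ gives $\Pi(s)=1/2-\Pi''(\xi)(2s-1)A/4$ for some $\xi\in[0,1]$. Also $2sA=1/2-(2s-1)^2/2$. Hence $A\,S_0(1)\ge\frac1{2s}\big(\frac A4-\frac{2s-1}2\big)=N$.
\end{proof}

Define
\begin{equation}\label{eq:d1}
\delta_1:=0.6\,s^2\quad\text{if }s\le0.6,\qquad\delta_1:=0.6\,s-0.15\quad\text{if }s>0.6 .
\end{equation}
In both cases $0<\delta_1\le0.6\,s^2<2s^2/\pi$.

\begin{lemma}\label{lem:num}
Let $0<\delta'\le\delta\le\delta_1$ satisfy \eqref{eq:shift}. Then:
\begin{enumerate}[(i)]
\item $(\beta-\delta')Y(\delta')\ge(\beta-\delta)(1+b\delta)$.
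\item If $\delta=\delta_1$, then $(\beta-\delta')Y(\delta')\ge(\beta-\delta)Y_*$ for some $Y_*\ge1$ with $NY_*^2+2Y_*\ge1+bs$.
\item If $N<0$, then $|N|(1+b)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Case 1 ($s\le0.6$).} Here $N\ge0$ and $\delta\le0.216$. By \eqref{eq:shift}, $\delta-\delta'\le0.755\,\delta^2\le\delta/6$. Also $bD^2=D(1-D)/A\le5/8$. Thus $bD^2(\delta-\delta')\le\delta^2/2\le\delta'^2$, which says that $Y(\delta')\ge1+b\delta$. This gives (i).

If $\delta=\delta_1$, then $\delta'\ge s^2/2$, and we take $Y_*=Y(s^2/2)$. Put $\zeta=s^2/(2D)$. Since $bD\ge1$ by Lemma \ref{lem:zero}, we have $Y_*\ge1+\zeta+\zeta^2\ge0.84+1.8\,\zeta$, and so $Y_*^2\ge6\zeta$. Moreover,
\[
2Y_*-1-bs=1+s+2\zeta^2-2\zeta/s\ge\big(2\sqrt{2+2s}-2/s\big)\zeta .
\]
With $\sqrt{2+2s}\ge1.4+0.6\,s$, we get
\[
NY_*^2+2Y_*-1-bs\ge\Big(1.2\,s+\frac1{4s}-0.95\Big)\zeta\ge(2\sqrt{0.3}-0.95)\zeta>0 .
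\]

\medskip
\noindent\textbf{Case 2 ($s>0.6$).} We first show that
\begin{equation}\label{eq:bD}
bD=(1-D)/A\le1.7 .
\end{equation}
Integration in polar coordinates and on the boundary gives
\[
\|h\|^2=(1-s^2)\Gamma(1+s)\Gamma(1-s),\qquad M(h)^2=\frac{2s^2\,4^sA^2\,\Gamma(1+s/2)^2}{\pi\,\Gamma(1+s)} .
\]
By \eqref{eq:hphi} and the duplication formula,
\[
D=s^2\Phi(s),\qquad\Phi(s):=\frac2{(1+s)\,\Gamma(\frac{1+s}2)^2\,\Gamma(2-s)} .
\]
We have $\Phi(1)=1$, and $\Phi(1/2)>1$ because $\Gamma(3/4)<1.2255$ and $\Gamma(3/2)<0.8863$. On $[1/2,1]$,
\[
(\log\Phi)''\le\tfrac49-\tfrac12\psi_1(1)-\psi_1(\tfrac32)=\tfrac{40}9-\tfrac{7}{12}\pi^2<-1.3 .
\]
Hence $\Phi\ge1+0.65(s-\frac12)A$ and $bD\le1+s-0.65\,s^2(s-\frac12)$. The maximum of this cubic on $[1/2,1]$ is attained near $s=0.902$ and is less than $1.69$. This proves \eqref{eq:bD}.

(i) With $\xi:=\beta-\delta-\delta'>0$, the claim is equivalent to
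\[
(\delta-\delta')(b\xi-1)D^2\le(\beta-\delta')\delta'^2 .
\]
By \eqref{eq:bD}, $(b\xi-1)D^2\le(bD)^2\xi^2/4\le0.7225\,\xi^2$. In view of \eqref{eq:shift}, it is enough to show $0.568\,\delta\xi^2/s^2\le(\delta'/\delta)^2$. If $\delta'\ge\theta\delta$, then $\delta\xi^2\le\delta(\beta-(1+\theta)\delta)^2\le4\beta^3/(27(1+\theta))$. So it suffices that
\begin{equation}\label{eq:theta}
0.568\cdot\frac{4\beta^3}{27(1+\theta)s^2}\le\theta^2 .
\end{equation}
By \eqref{eq:shift}, any positive $\theta\le1-\pi\beta\delta_1^2/(4s^2)$ is allowed. Both this bound and $\beta^3/s^2$ decrease in $s$. For $s\le0.8$ we take $\theta=0.75$, and the left side of \eqref{eq:theta} is below $0.548<\theta^2$. For $s\ge0.8$ we take $\theta=0.68$, and it is below $0.457<\theta^2$.

(ii) By (i), we may take $Y_*=1+b\delta_1$. The required inequality becomes $|N|Y_*^2+b(s-2\delta_1)\le1$. Put $v:=1/(1-1.7A)\in[1,3.125]$. Then \eqref{eq:bD} gives $b\le1.7\,v$, and
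\[
Y_*\le1.6+0.165\,v,\qquad b(s-2\delta_1)\le0.37\,v-0.2,\qquad|N|=\frac{5-1.6\,v}{8+5.6\,v} .
\]
So we need the polynomial
\[
(8+5.6v)(1.2-0.37v)-(5-1.6v)(1.6+0.165v)^2=-3.2+5.216\,v-1.363325\,v^2+0.04356\,v^3
\]
to be nonnegative on $[1,3.125]$. It is concave there and exceeds $0.69$ at both endpoints.

(iii) We have $|N|\le1/4$ and $|N|b\le1.7\,v(5-1.6v)/13.6<1/2$.
\end{proof}

\section{An Identity at the Tip of the Slit}

The next lemma is a weighted version of the Rellich identity at a crack tip; see \cite{Gri} for the underlying expansion in the unweighted case. We use the notation of Section \ref{sec:gauss}, with $d=1$.

\begin{lemma}\label{lem:tip}
Let $q\in\R$. There are a linear functional $\mathsf k$ on the domain of $\Ac_q$ and a real number $c_q$ such that, for $v,w$ in this domain,
\[
\ip{\Ac_qw+w}{v_x}-\ip{\Ac_qv}{xw-w_x}=c_q\,\mathsf k(v)\,\mathsf k(w).
\]
\end{lemma}

\begin{proof}
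\textbf{Step 1.} Use polar coordinates $(\varrho,\theta)$ centered at $(q,0)$, and write $v=\varrho^s\sum_j\phi_j(\varrho)\Theta_j(\theta)$ with $\Theta_j$ as in \eqref{eq:Theta}. Then
\[
y^{2s-1}\operatorname{div}(y^{1-2s}\nabla v)=\varrho^s\sum_j\Big(\phi_j''+\frac2\varrho\phi_j'-\frac{j(j+1)}{\varrho^2}\phi_j\Big)\Theta_j,
\]
and the left side is locally in $L^2(\omega)$. Let $\mathsf Y_j$ be the normalized zonal spherical harmonics in $\R^3$, and put $\Psi:=\sum_j\phi_j\mathsf Y_j$. The first angular eigenvalue $s(1-s)$ is positive, so $v/\varrho$ is locally in $L^2(\omega)$. Hence $\Psi\in H^1_{\rm loc}(\R^3)$.

The formula above gives $\Delta\Psi\in L^2_{\rm loc}$, also across the origin, which has zero capacity. So $\Psi\in H^2_{\rm loc}\subset C^{1/2}_{\rm loc}$. Define $\mathsf k(v):=\phi_0(0)$. By Hardy's inequality and the H\"older continuity of $\Psi$,
\begin{equation}\label{eq:rem}
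\int_{\{\varrho<1\}}\frac{|\nabla(v-\mathsf k(v)\varrho^s\Theta_0)|^2}{\varrho}\,d\omega\le C\int_{\{\varrho<1\}\subset\R^3}\Big(\frac{|\nabla\Psi|^2}\varrho+\frac{|\Psi-\Psi(0)|^2}{\varrho^3}\Big)<\infty .
\end{equation}

\medskip
\noindent\textbf{Step 2.} Away from the tip, difference quotients show that $v_x$ and $w_x$ have locally finite energy and vanish on the slit. Let $\chi$ be a smooth function of $\varrho$ that vanishes near the tip and near infinity. Then $\chi(xw-w_x)$ and $\chi v_x$ belong to $\Hc_q$. Using them as test functions and integrating $\partial_x(\nabla v\cdot\nabla w)$ by parts, we find
\[
\ip{\Ac_qw+w}{\chi v_x}-\ip{\Ac_qv}{\chi(xw-w_x)}=\int\Big[(w_x\nabla v+v_x\nabla w-xw\nabla v)\cdot\nabla\chi-\chi_x\nabla v\cdot\nabla w\Big]d\omega .
\]
Remove the cut-off at infinity, which leaves no contribution. Then take $\chi=\chi_0(\varrho/\eps)$ and let $\eps\downarrow0$. The left side tends to the expression in the lemma. The term containing $xw\nabla v$ tends to zero, since $w/\varrho$ is locally in $L^2(\omega)$. In the other terms, \eqref{eq:rem} allows us to replace $v$ and $w$ by $\mathsf k(v)\varrho^s\Theta_0$ and $\mathsf k(w)\varrho^s\Theta_0$. Apart from the Gaussian factor, which is continuous at the tip, the resulting integral does not depend on $\eps$, by homogeneity. Its limit is therefore $c_q\,\mathsf k(v)\,\mathsf k(w)$.
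\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{ACF} H. W. Alt, L. Caffarelli, and A. Friedman, \emph{Variational problems with two phases and their free boundaries}, Trans. Amer. Math. Soc. \textbf{282} (1984).

\bibitem{BH} E. Bayraktar and Y.-J. Huang, \emph{On the multidimensional controller-and-stopper games}, SIAM J. Control Optim. \textbf{51} (2013).

\bibitem{BL} E. Bayraktar and J. Li, \emph{On the controller-stopper problems with controlled jumps}, arXiv:1609.03954.

\bibitem{CF} L. Caffarelli and A. Figalli, \emph{Regularity of solutions to the parabolic fractional obstacle problem}, J. Reine Angew. Math. \textbf{680} (2013).

\bibitem{CRS} L. Caffarelli, X. Ros-Oton, and J. Serra, \emph{Obstacle problems for integro-differential operators: regularity of solutions and free boundaries}, Invent. Math. \textbf{208} (2017).

\bibitem{CSS} L. Caffarelli, S. Salsa, and L. Silvestre, \emph{Regularity estimates for the solution and the free boundary of the obstacle problem for the fractional Laplacian}, Invent. Math. \textbf{171} (2008).

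\bibitem{CS07} L. Caffarelli and L. Silvestre, \emph{An extension problem related to the fractional Laplacian}, Comm. Partial Differential Equations \textbf{32} (2007).

\bibitem{CS09} L. Caffarelli and L. Silvestre, \emph{Regularity theory for fully nonlinear integro-differential equations}, Comm. Pure Appl. Math. \textbf{62} (2009).

\bibitem{CS11} L. Caffarelli and L. Silvestre, \emph{The Evans--Krylov theorem for nonlocal fully nonlinear equations}, Ann. of Math. \textbf{174} (2011).

\bibitem{CL} E. Carlen and M. Loss, \emph{Sharp constant in Nash's inequality}, Internat. Math. Res. Notices (1993).

\bibitem{CSV} M. Colombo, L. Spolaor, and B. Velichkov, \emph{Direct epiperimetric inequalities for the thin obstacle problem and applications}, Comm. Pure Appl. Math. \textbf{73} (2020).

\bibitem{DGPT} D. Danielli, N. Garofalo, A. Petrosyan, and T. To, \emph{Optimal regularity and the free boundary in the parabolic Signorini problem}, Mem. Amer. Math. Soc. \textbf{249} (2017).

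\bibitem{Ehr} A. Ehrhard, \emph{In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes}, Ann. Sci. \'Ecole Norm. Sup. \textbf{17} (1984).

\bibitem{FR} X. Fern\'andez-Real and X. Ros-Oton, \emph{Integro-differential elliptic equations}, Birkh\"auser, 2024.

\bibitem{FRS} A. Figalli, X. Ros-Oton, and J. Serra, \emph{Regularity theory for nonlocal obstacle problems with critical and subcritical scaling}, arXiv:2306.16008.

\bibitem{Gri} P. Grisvard, \emph{Elliptic problems in nonsmooth domains}, Pitman, 1985.

\bibitem{KS} I. Karatzas and W. Sudderth, \emph{The controller-and-stopper game for a linear diffusion}, Ann. Probab. \textbf{29} (2001).

\bibitem{KZ} I. Karatzas and I.-M. Zamfirescu, \emph{Martingale approach to stochastic differential games of control and stopping}, Ann. Probab. \textbf{36} (2008).

\bibitem{Kato} T. Kato, \emph{Perturbation theory for linear operators}, 2nd ed., Springer, 1976.

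\bibitem{NZ} M. Nutz and J. Zhang, \emph{Optimal stopping under adverse nonlinear expectation and related games}, Ann. Appl. Probab. \textbf{25} (2015).

\bibitem{Per} M. Perninge, \emph{Feedback stopping rules in path-dependent controller-stopper games}, arXiv:2607.22882.

\bibitem{RS} X. Ros-Oton and J. Serra, \emph{The boundary Harnack principle for nonlocal elliptic operators in non-divergence form}, Potential Anal. \textbf{51} (2019); arXiv:1610.05666.

\bibitem{Sil} L. Silvestre, \emph{Regularity of the obstacle problem for a fractional power of the Laplace operator}, Comm. Pure Appl. Math. \textbf{60} (2007).

\end{thebibliography}}

\end{document}
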